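# Stochastic Linear Bandits at High Confidence: The Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic linear bandit problem, a learner repeatedly picks a point of a compact set $D\subset\mathbb R^n$ and pays a noisy cost whose mean is an unknown linear function of that point. Dani, Hayes and Kakade [2008] bounded the regret by $n\sqrt T$ times logarithmic factors, with probability $1-\delta$. Recent work removes the factors of $\log T$ from the expected regret, but leaves large or unspecified constants.

We determine the optimal high-confidence regret, including its constant. Let $d\le n$ be the affine dimension of $D$. We give a deterministic algorithm whose regret, with probability $1-\delta$, is at most
$$(1+o(1))\,\sqrt{2dT}\,\Big(\sqrt d+\sqrt{\ln(1/\delta)}\Big).$$
The $o(1)$ term is $O((d^2/T)^{1/5})$, uniformly over decision sets, cost distributions and confidence levels. We also prove a lower bound for every decision set. When $n\ll\ln(1/\delta)\ll T/n$, the two bounds give minimax regret $(1+o(1))\sqrt{2dT\ln(1/\delta)}$ on every set symmetric about the origin and every set contained in an affine hyperplane. On all other sets they agree up to a factor $\sqrt{1-1/n}$. A horizon-free version of the algorithm obeys a bound for all $T$ at once, at the cost of a factor $\sqrt2$ and an iterated logarithm. In expectation we obtain $(\sqrt2+o(1))\,d\sqrt T$, where the best explicit constant we know of was $288$.

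## 1 Introduction

The bandit problem of Robbins [1952] asks how to choose among treatments when the only way to learn about a treatment is to use it. If the choices are mixtures of drugs or routes through a network, there are too many to test separately. Auer [2003] proposed to describe each choice by a vector and to assume that its expected cost is linear in that vector. Performance is measured by the regret, which is the excess mean cost over that of the best fixed decision.

A clinical trial is run once, so it matters how bad a single run can be. Dani, Hayes and Kakade [2008] gave a guarantee of this kind for arbitrary compact decision sets. By their Theorem 3.2, with probability $1-\delta$ the ConfidenceEllipsoid algorithm satisfies, for all $T$,
$$R_T\le\sqrt{8nT\beta_T\ln T},\qquad \beta_T=\max\Big\{128n\ln T\ln(T^2/\delta),\ \big(\tfrac83\ln(T^2/\delta)\big)^2\Big\}.$$
We ask for the smallest regret that any algorithm can promise with probability $1-\delta$.

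### 1.1 Summary of Results and Comparison to Previous Work

Abbasi-Yadkori et al. [2011] reduced the bound above to $O(n\sqrt T\log T)$ at fixed confidence. On finite sets, phased elimination gives $O(\sqrt{nT\log(|D|\log T/\delta)})$ [Lattimore and Szepesvári, 2020, Chapter 22]. Expected regret $O(n\sqrt T)$ was obtained on ellipsoids by Zhang et al. [2025], and on all compact sets by Wang [2026], whose bound is $288\,n\sqrt T$. Gopalan [2026] attains the same order without knowing the horizon, using one linear optimization per round.

The orders of magnitude of our upper bounds can be reached by these elimination methods. Our contribution is the constants, and a proof that the leading one is exact. Omitting factors $1+o(1)$, we obtain the following.

| | With probability $1-\delta$ | In expectation |
|---|---|---|
| Known horizon | $\sqrt{2dT}\,\big(\sqrt d+\sqrt{\ln(1/\delta)}\big)$ | $d\sqrt{2T}$ |
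| All $T$ at once | $2\sqrt{dT}\,\big(\sqrt d+\sqrt{\ln(1/\delta)+2\ln\ln 3T}\big)$ | $2d\sqrt T$ |

The lower left entry has the same quantifiers as the theorem of Dani et al. The upper left entry is asymptotically optimal at high confidence.

For $K$ arms, high-probability lower bounds of order $\sqrt{KT\log(1/\delta)}$ are known [Gerchinovitz and Lattimore, 2016; Lattimore and Szepesvári, 2020, Chapter 17]. Ours applies to every decision set and identifies the constant.

The algorithm draws on several earlier ideas. Russo and Van Roy [2016] wrote the regret of Thompson sampling as the trace of a matrix coupling the parameter with the optimal decision. Bubeck et al. [2015], Lattimore and György [2021], Foster et al. [2021] and Xu and Zeevi [2023] turned one-step Bayesian inequalities into worst-case guarantees. We do so with a fixed point argument, in the manner of defensive forecasting [Vovk et al., 2005]. Our potential measures the sum of the parameter and the optimal decision, a device familiar from Minty [1962]. Its metric comes from the variational formula for matrix fidelity [Bhatia et al., 2019].

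We make no claim of computational efficiency, and we do not treat gap-dependent bounds. We leave open the optimal coefficient of $d\sqrt T$, and a factor of $\sqrt2$ in the horizon-free case.

### 1.2 The Price of Confidence

In expectation, the difficulty of a problem depends strongly on the shape of $D$. The minimax rate is $\sqrt{nT}$ for $n$ independent arms and $n\sqrt T$ for a ball [Lattimore and Szepesvári, 2020]. Our results show that this difference disappears once $\ln(1/\delta)$ is much larger than $n$. The ball, the cube, the cross-polytope and the product of circles used by Dani et al. all have minimax regret asymptotic to $\sqrt{2nT\ln(1/\delta)}$. For $K$ arms with costs in $[-1,1]$, the value is $\sqrt{2(K-1)T\ln(1/\delta)}$.

## 2 Preliminaries

The decision set $D\subset\mathbb R^n$ is compact, spans $\mathbb R^n$, and has at least two points. Its affine hull has dimension $d\ge1$. Thus $d=n-1$ if $D$ lies in an affine hyperplane, and $d=n$ otherwise.

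In round $t$ the learner picks $x_t\in D$ and observes a cost $\ell_t\in[-1,1]$. Given the past and $x_t$, the cost has mean $\mu\cdot x_t$. The vector $\mu$ is fixed and unknown, with $|\mu\cdot x|\le1$ on $D$. If $x^*$ minimizes $\mu\cdot x$ over $D$, the regret is
$$R_T=\sum_{t\le T}\mu\cdot(x_t-x^*).$$
By Hoeffding's lemma, the noise $\ell_t-\mu\cdot x_t$ is conditionally $1$-sub-Gaussian. The upper bounds use no other property of the noise.

Let $\mathcal R_D(T,\delta)$ be the infimum of those $r$ for which some algorithm, possibly randomized, has $\Pr(R_T>r)\le\delta$ for every $\mu$ and every such cost process. The letter $C$ denotes absolute constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$.

We use two classical theorems.

* **Kiefer and Wolfowitz [1960].** A compact set $X$ spanning $\mathbb R^k$ carries a finitely supported distribution $q$ such that $A=\mathbb E_q\,xx^\top$ is invertible and $\|x\|^2_{A^{-1}}\le k$ on $X$.
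* **Fan [1972].** Let $\mathcal M$ be a nonempty compact convex subset of a Euclidean space. Let $f:\mathcal M^2\to\mathbb R$ be continuous, and affine in its second argument. If $f(\nu,\nu)\le a$ for all $\nu$, then some $\nu$ satisfies $f(\nu,\nu')\le a$ for all $\nu'$.

For the upper bounds, identify the affine hull of $D$ with $\mathbb R^d$, and apply the first theorem to $\{(1,x):x\in D\}$. Choose affine coordinates in which the resulting distribution $p_0$ has mean $0$ and covariance $I$. Then $|x|^2\le d$ on $D$.

In these coordinates the mean cost has the form $\theta_0-\theta\cdot x$, and the regret of $x$ is $\theta\cdot(x^*-x)\in[0,2]$. The variance of the mean cost under $p_0$ is $|\theta|^2$, so $\theta$ lies in the closed unit ball $U$ of $\mathbb R^d$.

## 3 Main Results

### 3.1 The Algorithm

**Batches.** Let $p$ be a distribution on $D$ with mean $\bar x$ and covariance $\Gamma\succ0$, and let $B>0$ be real. By Carathéodory's theorem we may replace $p$, without changing these moments, by a distribution on at most $(d+1)(d+2)/2\le3d^2$ points. The routine $\mathrm{Batch}(p,B)$ plays each such point $x$ exactly $\lceil Bp_x\rceil$ times. With $\bar\ell_x$ the average cost observed at $x$, it returns
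$$\widehat\theta=-\Gamma^{-1}\sum_x p_x\,\bar\ell_x\,(x-\bar x).$$

**Schedules.** Fix a sufficiently small absolute constant $\varepsilon_0\le1/4$, and put
$$\varepsilon(t)=(d^2/t)^{1/4},\qquad t_1=d^2/\varepsilon_0^4,\qquad L(t)=\ln(1/\delta)+2\ln\ln 3t.$$
We use one of two schedules. In the first, $H=(1+\varepsilon(T))T$ and $r=\sqrt{t/H}$, for $t<H$.

| Schedule | $\lambda(t)$ | $\tilde\eta(t)$ | $\tilde b(t)$ |
|---|---|---|---|
| Known horizon $T$ | $\sqrt{2\ln(1/\delta)/(dT)}$ | $2\sqrt{2t}\,(1-r)$ | $2t(1-r)$ |
| Horizon-free | $\sqrt{L(t)/(dt)}$ | $\sqrt t$ | $t/2$ |

For bounds in expectation we set $\lambda\equiv0$ instead. In every case define
$$\omega=\frac1{1+\lambda\tilde\eta},\qquad \eta=\omega\tilde\eta,\qquad b=\omega\tilde b .$$
Here $\lambda$ is the exponent in a moment generating function, $\eta$ sets the step size, and $b$ weights the potential. A subscript $j$ on any of these functions means evaluation at $t_j$, where
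$$B_j=\varepsilon_jb_j,\qquad t_{j+1}=t_j+B_j.$$

**Potentials and beliefs.** Before batch $j$, the state of the algorithm is a function on $U\times D$ of the form
$$Q_j(\vartheta,x)=\tfrac14\big|G_j^{-1/2}\vartheta+G_j^{1/2}x-c_j\big|^2,\qquad G_j\succ0. \tag{1}$$
It plays the role of a confidence ellipsoid for the pair $(\theta,x^*)$.

A *belief* is a distribution $\nu$ on $U\times D$ whose two marginals have positive definite covariances $\Sigma$ and $\Gamma$. Call their means $\bar\theta$ and $\bar x$. The matrix
$$G=\Gamma^{-1/2}(\Gamma^{1/2}\Sigma\Gamma^{1/2})^{1/2}\Gamma^{-1/2}$$
satisfies $G\Gamma G=\Sigma$. Hence, under $\nu$, the vectors
$$u=G^{-1/2}(\vartheta-\bar\theta),\qquad v=G^{1/2}(x-\bar x)$$
have the same covariance $\Lambda=G^{1/2}\Gamma G^{1/2}$. Put
$$M=\varepsilon_j\min(\eta_j\Lambda,4),\qquad S=M^2\Lambda^{-1}/B_j,\qquad z=(I-M)u+v,$$
where the minimum is applied to each eigenvalue. Finally define
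$$F_\nu(\vartheta,x)=B_j\,\vartheta\cdot(x-\bar x)+\frac{b_{j+1}}4\operatorname{tr}\Big[\big(I-\tfrac12\lambda_jb_{j+1}S\big)^{-1}(zz^\top+S)\Big]-b_jQ_j(\vartheta,x). \tag{2}$$
We check in Section 7.1 that the inverted matrix is positive definite. Apart from rounding, $F_\nu(\theta,x^*)$ bounds the regret of the next batch plus the change in the weighted potential, in the sense of exponential moments.

> **Algorithm 3.1: BalancedBelief**
>
> *Initialization.* Let $\widehat\theta=\mathrm{Batch}(p_0,t_1)$ and $Q_1(\vartheta,x)=\frac14\big|\sqrt d\,(\vartheta-\widehat\theta)+x/\sqrt d\big|^2$.
>
> *For $j=1,2,\dots$:*
> 1. Choose a belief $\nu$ with $\max_{U\times D}F_\nu<1+\inf_{\nu'}\max_{U\times D}F_{\nu'}$.
> 2. Let $\widehat\theta=\mathrm{Batch}(p,B_j)$, where $p$ is the marginal of $\nu$ on $D$.
> 3. Set $Q_{j+1}(\vartheta,x)=\frac14\big|u+v-MG^{-1/2}(\widehat\theta-\bar\theta)\big|^2$.

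The new state again has the form (1). The function $F_\nu$ depends on $\nu$ only through its first two moments, and does so continuously. Step 1 can therefore take the first acceptable member of a fixed countable family of beliefs with dense moments. This makes the algorithm deterministic and measurable.

### 3.2 Upper Bounds

Write $\tau_T=(d^2/T)^{1/5}$. Both theorems hold for every $D$, every $\mu$ and every $\delta\in(0,1)$.

**Theorem 3.1 (Known Horizon).** *For every $T\ge1$, BalancedBelief with the known-horizon schedule satisfies*
$$\Pr\Big(R_T\le(1+C\tau_T)\sqrt{2dT}\,\big(\sqrt d+\sqrt{\ln(1/\delta)}\big)\Big)\ge1-\delta .$$
*With $\lambda\equiv0$ it satisfies $\mathbb ER_T\le(1+C\tau_T)\,d\sqrt{2T}$.*

**Theorem 3.2 (All Horizons).** *BalancedBelief with the horizon-free schedule satisfies*
$$\Pr\Big(\forall T\ge1,\ \ R_T\le(2+C\tau_T)\sqrt{dT}\,\big(\sqrt d+\sqrt{\ln(1/\delta)+2\ln\ln3T}\big)\Big)\ge1-\delta .$$
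*With $\lambda\equiv0$ it satisfies $\mathbb ER_T\le(2+C\tau_T)\,d\sqrt T$ for all $T\ge1$.*

The correction $\tau_T$ tends to zero when $T/d^2\to\infty$. This is exactly the range in which $d\sqrt T$ is small compared with the trivial bound $2T$.

### 3.3 Lower Bounds

Let $d_*=n$ if $D=-D$, and $d_*=n-1$ otherwise. Assume $d_*\ge1$.

**Theorem 3.3 (Lower Bound on Every Decision Set).** *For each $\xi\in(0,1)$ there is a number $C_\xi$, depending only on $\xi$, with the following property. Suppose that*
$$\ln(1/\delta)\ge C_\xi n\qquad\text{and}\qquad T\ge C_\xi n\ln(1/\delta).$$
*Then for every algorithm there is a mean $\mu$ such that, with costs in $\{-1,+1\}$,*
$$\Pr\Big(R_T\ge(1-\xi)\sqrt{2d_*T\ln(1/\delta)}\Big)>\delta .$$

**Corollary 3.4 (Exact Minimax Regret).** *Let $n,D,T,\delta$ vary in any way such that $\ln(1/\delta)/n\to\infty$ and $T/(n\ln(1/\delta))\to\infty$. If $D=-D$, or $D$ lies in an affine hyperplane, or $n\to\infty$, then*
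$$\mathcal R_D(T,\delta)=(1+o(1))\sqrt{2dT\ln(1/\delta)} .$$

*Proof.* The hypotheses give $\tau_T\to0$ and $d=o(\ln(1/\delta))$. In the first two cases $d_*=d$, and in the third $d_*/d\to1$. Apply Theorems 3.1 and 3.3. ∎

A guarantee for all horizons applies to each single horizon. So, under the hypotheses of the corollary, Theorem 3.2 is within a factor $\sqrt2+o(1)$ of optimal whenever $\ln\ln T=o(\ln(1/\delta))$.

## 4 Upper Bound Analysis

For a random variable $X$, write
$$\mathcal E_\lambda[X]=\lambda^{-1}\ln\mathbb Ee^{\lambda X}\quad(\lambda>0),\qquad\mathcal E_0[X]=\mathbb EX .$$
A dot denotes a derivative in $t$. The regret per dimension and per unit of time will be governed by
$$\rho(t)=\frac{\big(1+\dot b+\eta^2/(4b)\big)^2}{2\eta\,(2-\lambda\eta)} .$$

Let $N_j$ be the number of rounds played before batch $j$, and let $\mathcal F_j$ be the history at that point. Rounding is always upward, so $N_j\ge t_j$. For the analysis we let the game continue past the horizon if necessary, say with noiseless costs. Set
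$$X_j=R_{N_j}+b_jQ_j(\theta,x^*).$$

The upper bounds rest on two statements, both proved in the Appendix. The first controls the growth of $X_j$.

**Theorem 4.1 (Drift).** *For either schedule, $\mathcal E_{\lambda_1}[X_1]\le a_0$ and $\mathcal E_{\lambda_j}[X_{j+1}\mid\mathcal F_j]\le X_j+a_j$ for $j\ge1$, where*
$$a_0=Cd^2,\qquad a_j=d\int_{t_j}^{t_{j+1}}\Big(\rho+C\,\frac{\varepsilon}{\eta}\Big)\,dt .$$

The second evaluates $\rho$.

**Theorem 4.2 (Schedules).** *For $t\ge t_1$, both schedules satisfy*
$$\begin{gathered}|\dot b|\le2,\qquad b\le2t,\qquad \eta^2\le4b,\qquad\lambda\eta\le1,\\ \tfrac12\sqrt t\le b/\eta\le\sqrt t,\qquad b|\dot\eta|\le\eta,\qquad0\le-2t\dot\lambda\le\lambda .\end{gathered}\tag{3}$$
*For the known-horizon schedule, $\int_0^H\rho\,dt\le\lambda H/2+\sqrt{2H}$. For the horizon-free schedule, $\rho\le\lambda/2+1/\sqrt t$ when $t\ge t_1$.*

If $T\le t_1$, then $R_T\le2T\le C\tau_T\,d\sqrt T$, so both upper bounds hold. Assume from now on that $T>t_1$, and let $J$ be the first index with $t_J\ge T$. Regret is nondecreasing and $Q_J\ge0$, so
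$$R_T\le X_J .$$

*Proof of Theorem 3.1.* Since $t(1-r)\le H(1-r^2)=H-t$, we have $B_j\le(H-t_j)/2$. Also, $B_j$ is bounded away from zero while $t_j\le T$. Thus $J$ is finite and $H-t_J\ge(H-T)/2$, which gives $1-r_J\ge\varepsilon(T)/8$.

Using $1/\eta=\lambda+1/\tilde\eta$ and substituting $t=Hr^2$, we get
$$\int_{t_1}^{t_J}\frac\varepsilon\eta\,dt\le\varepsilon(H)\left(\frac43\lambda H+\sqrt{\frac H2}\int_0^{r_J}\frac{dr}{\sqrt r\,(1-r)}\right)\le C\varepsilon(T)\ln\frac1{\varepsilon(T)}\,\big(\lambda T+\sqrt T\big).$$
Now $\varepsilon(T)\ln(1/\varepsilon(T))\le C\tau_T$ and $d^2=\varepsilon(T)^2d\sqrt T$. Theorem 4.2 therefore gives
$$\sum_{j=0}^{J-1}a_j\le(1+C\tau_T)\,d\,\big(\lambda T/2+\sqrt{2T}\big).$$

Since $\lambda$ is constant, iterating Theorem 4.1 shows that this sum bounds $\mathcal E_\lambda[X_J]$. For $\lambda=0$, that is the claim in expectation. Otherwise, Markov's inequality gives $X_J\le\sum_{j<J}a_j+\ln(1/\delta)/\lambda$ with probability at least $1-\delta$. Our choice of $\lambda$ makes
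$$d\lambda T/2+\ln(1/\delta)/\lambda=\sqrt{2dT\ln(1/\delta)}.\qquad∎$$

*Proof of Theorem 3.2.* Put $s=\lambda\sqrt t$, which is nondecreasing. Then $\rho\le(2+s)/(2\sqrt t)$ and $1/\eta=(1+s)/\sqrt t$. Integrating gives
$$\sum_{j=0}^{J-1}a_j\le(1+C\varepsilon(T))\,d\,(2+s_J)\sqrt{t_J}. \tag{4}$$
Moreover $t_J\le(1+2\varepsilon(T))T$, because $b\le2t$ and $t\varepsilon(t)$ is increasing. When $\lambda\equiv0$, Theorem 4.1 and (4) give the claim in expectation.

For the probability bound, define
$$Y_j=\exp\Big(\lambda_j\Big(X_j-\sum_{i<j}a_i\Big)\Big),\qquad\alpha_j=\frac{\lambda_{j+1}}{\lambda_j}\le1,\qquad w_j=\frac1{\ln^23t_j}.$$
By Theorem 4.1 and Jensen's inequality, $\mathbb EY_1\le1$ and
$$\mathbb E[Y_{j+1}\mid\mathcal F_j]\le Y_j^{\alpha_j}\le Y_j+1-\alpha_j .$$
By (3), $1-\alpha_j\le\ln(1/\alpha_j)\le\frac12\ln(t_{j+1}/t_j)$. Hence
$$Z_j=w_jY_j+\sum_{i\ge j}w_{i+1}(1-\alpha_i)$$
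is a nonnegative supermartingale, with
$$\mathbb EZ_1\le\frac1{\ln^23t_1}+\frac12\int_{t_1}^\infty\frac{dt}{t\ln^23t}\le1 .$$

By Ville's maximal inequality, with probability at least $1-\delta$ we have $w_jY_j\le1/\delta$ for all $j$. Equivalently,
$$X_j\le\sum_{i<j}a_i+\frac{L(t_j)}{\lambda_j}=\sum_{i<j}a_i+d\,s_j\sqrt{t_j}\qquad\text{for all }j.$$
On this event, (4) gives $R_T\le(2+C\varepsilon(T))\,d\,(1+s_J)\sqrt{t_J}$ for every $T>t_1$. Since $\lambda$ is nonincreasing,
$$(1+s_J)\sqrt{t_J}\le\frac{t_J}T\,(1+s(T))\sqrt T.$$
Substituting $s(T)=\sqrt{L(T)/d}$ and using $\varepsilon(T)\le\tau_T$ finishes the proof. ∎

## 5 Lower Bound Analysis

We run the algorithm on fair coin flips. Whatever it plays, some decision is poorly measured. We then find many means under which that decision is much better than the average play, and the observed history is still reasonably likely.

*Proof of Theorem 3.3.* This section uses linear coordinates on $\mathbb R^n$. By the Kiefer–Wolfowitz theorem, we can choose them so that $|x|^2\le n$ on $D$ and some distribution $q$ on $D$ has $\mathbb E_q\,xx^\top=I$.

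Fix $\gamma\in(0,1/9)$ with $(1-3\sqrt\gamma)/\sqrt{1+\gamma}\ge1-\xi$. In this proof, write
$$L=\ln(1/\delta),\qquad r=\sqrt{2L/(\gamma T)}.$$
Let $\pi$ be uniform on the ball of radius $2r$. If $C_\xi\ge8/\gamma^3$, every $\mu$ in this ball has $|\mu\cdot x|\le\gamma$ on $D$, so it is a valid mean.

Let $P_\mu$ be the law of the history, including the algorithm's randomness, under costs in $\{-1,+1\}$. Then
$$\frac{dP_\mu}{dP_0}=\prod_{t\le T}(1+\ell_t\,\mu\cdot x_t).$$

*A poorly measured decision.* Fix a history, and let $\bar x=\frac1T\sum_tx_t$. The measure $\sigma=\sum_t\delta_{x_t}+\gamma Tq$ has mass $W=(1+\gamma)T$. Let $m$ be its barycenter, and put
$$A=\int xx^\top d\sigma=\sum_tx_tx_t^\top+\gamma TI .$$
Since $Wmm^\top\preceq A$,
$$\int\|x-\bar x\|_{A^{-1}}^2\,d\sigma\ge\int\|x-m\|_{A^{-1}}^2\,d\sigma=n-W\|m\|_{A^{-1}}^2\ge n-1 .$$
If $D=-D$, we can do better. Some $x\in D$ has $\|x\|_{A^{-1}}^2\ge n/W$, and one of $\pm x$ is at distance at least $\|x\|_{A^{-1}}$ from $\bar x$ in this norm. In both cases there is $x^\circ\in D$ with
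$$\|\bar x-x^\circ\|_{A^{-1}}^2\ge d_*/W .$$

*Many means with large regret.* Define
$$\mu^\circ=(1-3\sqrt\gamma)\sqrt{2L}\ \frac{A^{-1}(\bar x-x^\circ)}{\|\bar x-x^\circ\|_{A^{-1}}}.$$
Then $\|\mu^\circ\|_A=(1-3\sqrt\gamma)\sqrt{2L}$, and $|\mu^\circ|\le r$ because $A\succeq\gamma TI$.

Let $w$ be uniform on the ball of radius $\gamma r$. Since $\operatorname{tr}A\le2nT$, we have $\mathbb E\|w\|_A^2\le2\gamma^2r^2T=4\gamma L$. By Markov's inequality and symmetry, with probability at least $1/4$ both $\|w\|_A^2\le8\gamma L$ and $w\cdot(\bar x-x^\circ)\ge0$.

The corresponding means $\mu=\mu^\circ+w$ form a set of $\pi$-measure at least $\frac14(\gamma/2)^n$. Each satisfies $\|\mu\|_A\le(1-\sqrt\gamma)\sqrt{2L}$. Under each, the regret of the fixed history is at least
$$T\mu\cdot(\bar x-x^\circ)\ge(1-3\sqrt\gamma)\,T\sqrt{2Ld_*/W}\ge(1-\xi)\sqrt{2d_*TL}.$$

*Their likelihood.* Let $V=\sum_t\ell_tx_t$. Under $P_0$ its terms are martingale differences, so $\mathbb E_0|V|^2\le nT$. Thus $|V|^2\le2nT$ with $P_0$-probability at least $1/2$.

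For $|y|\le\gamma$ we have $\ln(1+y)\ge y-(1+\gamma)y^2/2$. So, for such a history and any of the means above,
$$\ln\frac{dP_\mu}{dP_0}\ge\mu\cdot V-\frac{1+\gamma}2\|\mu\|_A^2\ge-4\sqrt{nL/\gamma}-(1-\sqrt\gamma)L .$$
By Fubini's theorem,
$$\int P_\mu\Big(R_T\ge(1-\xi)\sqrt{2d_*TL}\Big)\,d\pi(\mu)\ge\frac18\Big(\frac\gamma2\Big)^n\exp\Big(\sqrt\gamma\,L-4\sqrt{nL/\gamma}\Big)\,\delta .$$
The right side exceeds $\delta$ once $L/n$ is large enough in terms of $\gamma$. Some $\mu$ therefore has the required property. ∎

# Appendix

## 6 Concentration within a Batch

Call a random vector $\zeta$ *$S$-sub-Gaussian* if $\mathbb Ee^{w\cdot\zeta}\le e^{w^\top Sw/2}$ for all $w$.

**Lemma 6.1.** *The regret of $\mathrm{Batch}(p,B)$ is at most $B\,\theta\cdot(x^*-\bar x)+6d^2$. Given the earlier history, $\widehat\theta-\theta$ is $(B\Gamma)^{-1}$-sub-Gaussian.*

*Proof.* Rounding adds less than one play at each of at most $3d^2$ points, and each play has regret at most $2$.

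Without noise, the estimate equals $\theta$. So $w\cdot(\widehat\theta-\theta)$ is a linear combination of the noise terms, with coefficients fixed before the batch. The squares of the coefficients sum to
$$\sum_x\frac{p_x^2}{\lceil Bp_x\rceil}\big(w^\top\Gamma^{-1}(x-\bar x)\big)^2\le\frac{w^\top\Gamma^{-1}w}B .$$
Apply the conditional sub-Gaussian bound one round at a time. ∎

The next lemma uses Gaussian linearization, as in Hsu et al. [2012].

**Lemma 6.2.** *Let $\zeta$ be $S$-sub-Gaussian, let $z$ be fixed, and let $\lambda,c\ge0$ satisfy $2\lambda cS\prec I$. Then*
$$\mathcal E_\lambda\big[c\,|z+\zeta|^2\big]\le c\operatorname{tr}\big[(I-2\lambda cS)^{-1}(zz^\top+S)\big].$$

*Proof.* For $\lambda=0$, use $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top\preceq S$. Otherwise, put $a=\lambda c$ and let $g$ be an independent standard Gaussian vector. Then
$$\mathbb Ee^{a|z+\zeta|^2}=\mathbb Ee^{\sqrt{2a}\,g\cdot(z+\zeta)}\le\mathbb Ee^{\sqrt{2a}\,g\cdot z+a\,g^\top Sg}=\frac{\exp\big(a\,z^\top(I-2aS)^{-1}z\big)}{\sqrt{\det(I-2aS)}} .$$
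Take logarithms, and apply $-\ln(1-\sigma)\le\sigma/(1-\sigma)$ to the eigenvalues of $2aS$. ∎

## 7 Upper Bound Proofs

### 7.1 Proof of Theorem 4.1

We use the inequalities (3), which are verified independently in Section 7.2. Fix $j$ and the state $Q=Q_j$. In the next two lemmas we drop the subscript $j$ and write
$$\beta=\frac{b_{j+1}-b}{B},\qquad\chi=\frac{\eta^2}{4b},\qquad\kappa=\lambda\eta,\qquad\Psi=\frac{(1+\beta+\chi)^2}{2(2-\kappa)} .$$
Then $b_{j+1}=(1+\varepsilon\beta)b$, and (3) gives $|\beta|\le2$ and $\chi,\kappa\in[0,1]$.

We first show that every belief does well on average against itself.

**Lemma 7.1.** *For every belief $\nu$, the matrix inverted in (2) is positive definite, and*
$$\mathbb E_\nu F_\nu\le\frac{dB}\eta\,(\Psi+C\varepsilon).$$

*Proof.* Work in an orthonormal eigenbasis of $\Lambda$, with eigenvalues $\phi_i>0$. Under $\nu$, the coordinates $u_i$ and $v_i$ have mean zero and variance $\phi_i$. Put $m_i=\mathbb E_\nu u_iv_i$, so that $|m_i|\le\phi_i$. We treat the three terms of (2) separately.

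For the regret term,
$$\mathbb E_\nu\,\vartheta\cdot(x-\bar x)=\mathbb E_\nu\,u\cdot v=\sum_im_i .$$

For the old potential, set $P=G^{-1/2}G_jG^{-1/2}$. A second moment is at least the corresponding variance, and $P+P^{-1}\succeq2I$. Therefore
$$\begin{aligned}4\,\mathbb E_\nu Q&\ge\operatorname{tr}(G_j^{-1}\Sigma)+\operatorname{tr}(G_j\Gamma)+2\sum_im_i\\&=\operatorname{tr}\big(\Lambda(P^{-1}+P)\big)+2\sum_im_i\ \ge\ 2\sum_i(\phi_i+m_i).\end{aligned}$$

For the new potential, associate with each eigenvalue $\phi$ the numbers
$$y=\eta\phi,\qquad h=\min(y,4),\qquad k=\varepsilon h.$$
The corresponding eigenvalues of $M$ and $S$ are $k$ and $k^2/(B\phi)$. That of $\frac12\lambda b_{j+1}S$ is
$$\sigma=\varepsilon\kappa(1+\varepsilon\beta)\frac{h^2}{2y}.$$
Since $h^2/y\le h\le4$, we have $\sigma\le2\varepsilon(1+2\varepsilon)\le3/4$. This proves positive definiteness.

Combining the three terms gives $\mathbb E_\nu F_\nu\le\sum_if(\phi_i,m_i)$, where
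$$f(\phi,m)=Bm+\frac{b\,\Omega}4\Big[\big((1-k)^2+1\big)\phi+2(1-k)m+\frac{k^2}{B\phi}\Big]-\frac b2(\phi+m)$$
and
$$\Omega=\frac{1+\varepsilon\beta}{1-\sigma}=1+\varepsilon\beta+\varepsilon\kappa\frac{h^2}{2y}+O(\varepsilon^2).$$
All implied constants in this proof are absolute. As $f$ is affine in $m$, it suffices to consider $m=\pm\phi$.

*The case $m=\phi$.* Using $B=\varepsilon b$,
$$\frac\eta Bf=y+\frac y\varepsilon\Big[\Omega\Big(1-\frac{\varepsilon h}2\Big)^2-1\Big]+\Omega\chi\frac{h^2}y=g(y)+O(\varepsilon y),$$
where
$$g(y)=(1+\beta-h)y+\frac{\kappa h^2}2+\chi\frac{h^2}y .$$
For $y\le4$,
$$g(y)=(1+\beta+\chi)y-(1-\kappa/2)y^2\le\Psi .$$
The function $g$ is continuous, and for $y>4$ its derivative is at most $\beta-3\le-1$. If $\varepsilon_0$ is small enough, this decrease absorbs the growth of the error term beyond $y=4$. Hence $\eta f/B\le\Psi+C\varepsilon$ for every $y$.

*The case $m=-\phi$.* Here
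$$\frac\eta Bf=-y+\Omega\,\frac{\varepsilon h^2y}4+\Omega\chi\frac{h^2}y\le h-y+O(\varepsilon y).$$
The function $h-y$ vanishes for $y\le4$ and has slope $-1$ afterwards. So, for small $\varepsilon_0$, this expression is at most $C\varepsilon$.

Summing over the $d$ eigenvalues proves the lemma. ∎

Next we pass from the average to the worst case.

**Lemma 7.2.** $\displaystyle\inf_\nu\max_{U\times D}F_\nu\le\frac{dB}\eta(\Psi+C\varepsilon)$.

*Proof.* Let $a$ be the bound in Lemma 7.1. Identify each distribution on $U\times D$ with its vector of uncentered first and second moments. These vectors form a compact convex set $\mathcal M$.

Fix one belief $\nu_0$, such as the product of the uniform distribution on $U$ with $p_0$. For $\gamma\in(0,1)$, let
$$\mathcal M_\gamma=(1-\gamma)\mathcal M+\gamma\nu_0 .$$
Each member is a belief, because its marginal covariances dominate $\gamma$ times those of $\nu_0$.

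The function $F_\nu$ is a polynomial of degree at most two in $(\vartheta,x)$, with coefficients continuous in $\nu\in\mathcal M_\gamma$. Thus $(\nu,\nu')\mapsto\mathbb E_{\nu'}F_\nu$ is well defined and continuous on $\mathcal M_\gamma^2$, and affine in $\nu'$. By Lemma 7.1 it is at most $a$ on the diagonal. Fan's inequality supplies $\nu\in\mathcal M_\gamma$ with
$$(1-\gamma)F_\nu(\vartheta,x)+\gamma\,\mathbb E_{\nu_0}F_\nu\le a\qquad\text{for all }(\vartheta,x)\in U\times D .$$

The trace in (2) is nonnegative. So $F_\nu\ge-a'$, where $a'=2B\sqrt d+b\max_{U\times D}Q$ depends on neither $\nu$ nor $\gamma$. Consequently $\max F_\nu\le(a+\gamma a')/(1-\gamma)$. Let $\gamma\to0$. ∎

*Proof of Theorem 4.1.* Condition on $\mathcal F_j$. This fixes the belief $\nu$ and the regret of batch $j$. At the true pair,
$$Q_{j+1}(\theta,x^*)=\tfrac14|z+\zeta|^2,\qquad\zeta=-MG^{-1/2}(\widehat\theta-\theta).$$
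By Lemma 6.1, $\zeta$ is sub-Gaussian with matrix $M\Lambda^{-1}M/B_j=S$. Lemmas 6.1, 6.2 and 7.2, together with Step 1 of the algorithm, give
$$\mathcal E_{\lambda_j}[X_{j+1}\mid\mathcal F_j]-X_j\le F_\nu(\theta,x^*)+6d^2\le\frac{dB_j}{\eta_j}(\Psi+C\varepsilon_j)+7d^2 .$$
By (3), $7d^2=7d\,\varepsilon_j^2\sqrt{t_j}\le14\,d\,\varepsilon_jB_j/\eta_j$, so the last term can be absorbed into $C$.

It remains to compare this bound with the integral $a_j$. On $[t_j,t_{j+1}]$, the inequalities (3) show that each of $t$, $\varepsilon$, $b$, $\eta$ and $\lambda$ changes by a factor $1+O(\varepsilon_j)$. Also, $\beta$ is the average of $\dot b$ over this interval. By convexity, $(1+\beta+\chi)^2$ is at most the average of $(1+\dot b+\chi)^2$. Hence
$$\frac{B_j}{\eta_j}(\Psi+C\varepsilon_j)\le\int_{t_j}^{t_{j+1}}\Big(\rho+C\frac\varepsilon\eta\Big)dt,$$
with a larger constant on the right. This proves the drift bound.

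Finally, the initial batch has regret at most $2t_1+6d^2$, and
$$b_1Q_1(\theta,x^*)\le\frac{b_1}2+\frac{b_1d}2|\widehat\theta-\theta|^2 .$$
Apply Lemma 6.2 with $c=b_1d/2$, $S=I/t_1$ and $z=0$. By (3), $\lambda_1b_1\le b_1/\eta_1\le\sqrt{t_1}$, so $2\lambda_1cS\preceq\varepsilon_0^2I$. Using $b_1\le2t_1$, we obtain $\mathcal E_{\lambda_1}[X_1]\le3t_1+8d^2\le Cd^2$. ∎

### 7.2 Proof of Theorem 4.2

For both schedules,
$$\lambda\eta=1-\omega,\qquad2-\lambda\eta=1+\omega,\qquad1/\eta=\lambda+1/\tilde\eta .$$
The calculations below include the case $\lambda\equiv0$.

*The horizon-free schedule.* Put $s=\lambda\sqrt t$, so that $\omega=1/(1+s)$. For $t\ge t_1\ge256$ we have $0\le t\dot L\le L$, and therefore $0\le t\dot s\le s/2$. It follows that
$$0\le-2t\dot\lambda\le\lambda,\qquad-\tfrac12\le t\dot\omega/\omega\le0,\qquad0\le t\dot\eta/\eta\le\tfrac12,\qquad0\le\dot b\le\omega/2 .$$
Moreover $b\le t/2$, $b/\eta=\sqrt t/2$ and $\eta^2/(4b)=\omega/2$. These facts give (3), and
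$$\rho\le\frac{(1+\omega)^2}{2\eta(1+\omega)}=\frac1{2\eta}+\frac1{2\tilde\eta}=\frac\lambda2+\frac1{\sqrt t}.$$

*The known-horizon schedule.* Now $\lambda$ is constant. Put $q=1-2r\in[-1,1]$. The derivative of $\tilde b$ is $2-3r$, and the logarithmic derivative of $\tilde\eta$ is $q/\tilde b$. Hence $\dot\omega=-\omega(1-\omega)q/\tilde b$, and
$$\dot b=\omega(1-r)+\omega^2q,\qquad\frac{b\dot\eta}\eta=\omega^2q,\qquad\frac{\eta^2}{4b}=\omega(1-r),\qquad\frac b\eta=\sqrt{\frac t2}.$$
Together with $b\le\tilde b\le2t$, these give (3).

Since $2(1-r)=1+q$, the same identities give
$$1+\dot b+\frac{\eta^2}{4b}=(1+\omega)(1+\omega q).$$
Using $(1+q)/\tilde\eta=1/\sqrt{2t}$ and $(1-\omega)/\tilde\eta=\lambda\omega$, we also find
$$\frac{1+\omega q}\eta=\lambda+\frac1{\sqrt{2t}},\qquad\frac{\omega(1+\omega q)}\eta=\frac1{\sqrt{2t}}-\lambda\omega q .$$
Adding the last two identities and multiplying by $(1+\omega q)/2$ yields
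$$\rho=\frac{(1+\omega)(1+\omega q)^2}{2\eta}=\frac\lambda2(1-\omega^2q^2)+\frac{1+\omega q}{\sqrt{2t}} .$$

Substituting $t=Hr^2$, we conclude that
$$\int_0^H\rho\,dt\le\frac{\lambda H}2+\sqrt{2H}+\sqrt{2H}\int_0^1\frac{1-2r}{1+2\lambda\sqrt{2H}\,r(1-r)}\,dr .$$
The final integrand changes sign under $r\mapsto1-r$, so its integral is zero. ∎
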